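\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{booktabs,tabularx,enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{openquestion}{Open Question}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\edge}[2]{\{#1,#2\}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\EPP}[3]{\begin{center}{\small
\begin{tabularx}{0.9\textwidth}{lX}
\toprule
\multicolumn{2}{l}{\textsc{#1}}\\ \midrule
\textbf{Input:} & #2\\
\textbf{Question:} & #3\\ \bottomrule
\end{tabularx}}\end{center}}

\title{When Exhaustive Search Is Optimal: Tight ETH Lower Bounds for Graph Supports of Structured Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

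\begin{document}
\maketitle

\begin{abstract}
A connected graph on $n$ candidates supports a preference profile under a graph search if the search can visit the graph in the order given by each voter. Rong, Li, and Yang proved that finding a support with at most $k$ edges, or with maximum degree at most $k$, is NP-hard for BFS, DFS, LexBFS, LexDFS, maximum cardinality search (MCS), and maximal neighborhood search (MNS). Under the Exponential Time Hypothesis (ETH), their reductions exclude at best time $2^{o(n)}$.

Assuming ETH, we show that neither problem can be solved in time $2^{o(n^2)}$ for any of these six searches or for generic search. Trying all graphs is therefore optimal up to a constant in the exponent. For the six searches, this remains true at every regularly growing edge budget between $4n$ and $n^2/20$, where the optimal exponent is $\Theta(k\log(n^2/k))$. For LexBFS, LexDFS, MCS, and MNS, we also determine the time needed under ETH to approximate the minimum number of edges. For every nondecreasing, efficiently computable ratio $1\le\rho\le n/80$, the optimal exponent is $\Theta((n^2/\rho)\log(2\rho))$. For BFS and DFS, we give an algorithm that avoids the logarithmic factor.
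\end{abstract}

\section{Introduction}
\subsection{Background}
Single-peakedness extends from an axis to an arbitrary graph on the candidates: every prefix of every ranking must induce a connected subgraph. Profiles that have this property on some tree can be recognized efficiently~\cite{Demange,Trick}. On general graphs, minimizing the number of edges or the maximum degree is NP-hard, as shown by Escoffier, Spanjaard, and Tydrichov\'a~\cite{EST}. Huang, Janardhanan, and Reyzin~\cite{HJR} studied edge minimization for rankings of subsets and obtained logarithmic upper and lower bounds on its polynomial-time approximability.

Rong, Li, and Yang~\cite{RLY} observed that the prefix condition describes generic search (GS). They replaced GS by six more specific paradigms, namely BFS, DFS, LexBFS, LexDFS, MCS, and MNS, which we call the \emph{refined} paradigms. For each of them, they proved that the two resulting problems, \prob{Edge-Bounded-$\cS$-SP} and \prob{Deg-Bounded-$\cS$-SP}, are NP-hard.

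These results leave a large gap. There are $2^{\Theta(n^2)}$ graphs on $n$ candidates, but in each reduction of~\cite{RLY} the solution is encoded by the neighborhood of a single vertex. Under the Exponential Time Hypothesis (ETH), those reductions exclude at best algorithms running in time $2^{o(n)}$. We know of no stronger published bound, for GS or for a refined paradigm. This leads to the following question.
\begin{quote}
\textit{Can a sparse support be found substantially faster than by trying all sparse graphs?}
\end{quote}

\subsection{Our Contributions}
Assuming ETH, we answer this question negatively in three senses. Each lower bound holds with polynomially many voters and matches exhaustive search up to a constant factor in the exponent.
\begin{itemize}
\item For all seven paradigms, neither problem can be solved in time $2^{o(n^2)}$ (Corollary~\ref{cor-edge} and Theorems~\ref{thm-degree} and~\ref{thm-gs}).
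\item For the six refined paradigms, \prob{Edge-Bounded-$\cS$-SP} with budgets up to $f=f(n)$ cannot be solved in time $2^{o(f\log(n^2/f))}$. Here $f$ is any efficiently computable function with $4n\le f(n)\le n^2/20$ and $f(n+1)\le 2f(n)$ (Theorem~\ref{thm-edge}).
\item For LexBFS, LexDFS, MCS, and MNS, the minimum number of edges cannot be approximated within a ratio $\rho=\rho(n)$ in time $2^{o((n^2/\rho)\log(2\rho))}$. Here $\rho$ is any nondecreasing, efficiently computable function with $1\le\rho(n)\le n/80$ (Theorem~\ref{thm-approx}).
\end{itemize}
The last bound is false for GS, BFS, and DFS whenever $\rho\to\infty$, because these paradigms admit a $\rho$-approximation in time $2^{n^2/\rho}$, up to a polynomial factor (Theorem~\ref{thm-bundle}).

Several ingredients come from earlier work. Forcing an edge by placing its ends at the top of a ranking is used in~\cite{EST,HJR,RLY}. The reduction in~\cite{HJR} lets many vertices choose neighbors in a clique, but they all solve the same instance independently. Packing Boolean variables into variables with larger domains is a standard source of logarithmic factors in the exponent~\cite{LMS,Traxler}. Kowalik and Soca{\l}a~\cite{KS} excluded time $2^{o(n^2)}$ for list edge coloring by storing a formula on the edges of a small dense graph, and we follow the same general plan. The new ingredients are orderings that couple the choices of two vertices without revealing them, and probe vertices that turn a violated constraint into a large clique.

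\subsection{Motivation}
Many elections have few candidates and many voters, so the dependence on $n$ is the natural measure of an exact algorithm. NP-hardness is compatible with dynamic programming over sets of candidates in time $2^{O(n)}$, as is possible for Kemeny aggregation. Under ETH, our results exclude such algorithms for supports, and also algorithms that take time $(n!)^{O(1)}$.

The approximation bounds show how little can be gained by accepting a denser support. The complete graph is always an $(n/2)$-approximation. For four of the paradigms, improving this ratio to $n/80$ is already impossible in time $n^{o(n)}$ under ETH. Bonnet, Lampis, and Paschos~\cite{BLP} point out that lower bounds based on probabilistically checkable proofs are often too coarse to decide whether a factor $\log\rho$ belongs in the exponent of such a trade-off. Our reductions are direct, and they show that here the answer depends on the search.

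\section{Preliminaries}
We write $[i]=\{1,\dots,i\}$. Logarithms have base two unless a base is shown, and $O^*(\cdot)$ hides factors polynomial in the input size.

\subsection{Graphs and Orderings}
Graphs are simple and undirected, and $N_H(v)$ is the neighborhood of $v$ in $H$. A \emph{pendant} of $u$ is a vertex whose only neighbor is $u$. We write $u<_\sigma v$ if $u$ precedes $v$ in the ordering $\sigma$. Inside an ordering, a set stands for its elements listed in a fixed order. Thus $(u,A\setminus\{u\},B)$ lists $u$, then the rest of $A$, and then $B$.

\subsection{Graph Search Paradigms}
A search of a connected graph starts anywhere and visits one vertex at a time. The \emph{label} of an unvisited vertex is its set of visited neighbors, and its \emph{count} is the size of its label. Every vertex after the first must have a nonempty label when it is visited. GS requires nothing more. The refined paradigms choose as follows, with ties broken arbitrarily.
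\begin{description}
\item[BFS, DFS.] Choose a vertex whose label contains the earliest (for DFS, the latest) visited vertex that occurs in any label.
\item[LexBFS, LexDFS.] Choose a vertex with the largest label. Of two distinct labels, the larger is the one containing the earliest (for LexDFS, the latest) visited vertex of their symmetric difference.
\item[MCS.] Choose a vertex with the largest count.
\item[MNS.] Choose a vertex whose label is not a proper subset of another label.
\end{description}
An \emph{$\cS$-ordering} is a possible visiting order under the paradigm $\cS$, and a \emph{partial $\cS$-ordering} is a prefix of one. LexBFS-, LexDFS-, and MCS-orderings are BFS-, DFS-, and MNS-orderings, respectively. Under every paradigm, the first two vertices are adjacent, and a search may begin by visiting any clique in any order.

\subsection{The Four-Point Ordering Characterizations}
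We use two characterizations by Corneil and Krueger, in the following form.

\begin{lemma}[\cite{CK}]\label{lem-four}
An ordering $\sigma$ of a connected graph is a BFS-ordering if and only if it satisfies \textup{(B)}, and a DFS-ordering if and only if it satisfies \textup{(D)}.
\begin{itemize}
\item[\textup{(B)}] If $a<_\sigma b<_\sigma c$ and $\edge{a}{c}$ is an edge, then $b$ has a neighbor $z\le_\sigma a$.
\item[\textup{(D)}] If $a<_\sigma b<_\sigma c$ and $\edge{a}{c}$ is an edge, then $b$ has a neighbor $z$ with $a\le_\sigma z<_\sigma b$.
\end{itemize}
\end{lemma}

For MNS, and hence for MCS, the definition gives the following rule.

\begin{observation}\label{obs-full}
If an unvisited vertex is adjacent to all visited vertices at some step of an MNS-ordering, then so is the vertex visited next.
\end{observation}

\begin{lemma}\label{lem-collapse}
Let $(\alpha,w,\beta,w')$ and $(\alpha,w',\beta,w)$ be MNS-orderings of $H$, where $\alpha$ and $\beta$ are sequences. If $w$, $w'$, and the vertices of $\alpha$ form a clique, then $H$ is complete.
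\end{lemma}

\begin{proof}
Let $v$ be a vertex of $\beta$. Assume inductively that $w$, $w'$, the vertices of $\alpha$, and the vertices of $\beta$ before $v$ form a clique. By Observation~\ref{obs-full}, $v$ is adjacent to all its predecessors in each of the two orderings. Hence $v$ extends the clique.
\end{proof}

\subsection{Problem Definitions}
A \emph{profile} $\Pi$ is a set of orderings of a set $V$ of $n$ candidates. An \emph{$\cS$-support} of $\Pi$ is a connected graph on $V$ of which every member of $\Pi$ is an $\cS$-ordering. Connectivity is implicit in~\cite{RLY}, where it is needed to exclude the edgeless graph.

\EPP{Edge-Bounded-$\cS$-SP}{A profile $\Pi$ and an integer $k$.}{Is there an $\cS$-support of $\Pi$ with at most $k$ edges?}
\EPP{Deg-Bounded-$\cS$-SP}{A profile $\Pi$ and an integer $k$.}{Is there an $\cS$-support of $\Pi$ in which all degrees are at most $k$?}

A \emph{$\rho$-approximation} is a support with at most $\rho$ times the minimum number of edges. Whether a given graph is a support can be tested in polynomial time, which yields the following upper bounds. The third is the generic scheme of~\cite[Theorem~2]{BLP} applied to vertex pairs.

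\begin{observation}\label{obs-brute}
For every paradigm:
\begin{enumerate}[(1)]
\item both problems can be solved in time $O^*(2^{n^2/2})$;
\item for $k\le\binom n2$, a support with at most $k$ edges can be found, if one exists, in time $O^*(2^{O(k\log(n^2/k))})$;
\item a $\rho$-approximation can be found in time $O^*(2^{O((n^2/\rho)\log(2\rho))})$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $M=\binom n2$. There are $2^M$ graphs on $V$, and at most $(eM/k)^k$ of them have at most $k$ edges. For~(3), test all graphs with at most $M/\rho$ edges. Return the smallest support found, or the complete graph if there is none.
\end{proof}

A 3-CNF formula has \emph{size at most $N$} if it has at most $N$ variables and at most $N$ clauses. We use ETH through the following known consequence; see also~\cite[Theorem~3 and Corollary~5]{KS}.

\begin{lemma}[\cite{IPZ,Tovey}]\label{lem-eth}
Unless ETH fails, satisfiability of 3-CNF formulas of size at most $N$ cannot be decided in time $2^{o(N)}$, even if every variable occurs at most four times.
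\end{lemma}

\section{Encoding Formulas in Graph Supports}\label{sec-red}
The reductions for the refined paradigms share an intermediate problem.

\begin{definition}
Let $s\ge2$, $d\ge1$, and $q\ge3$ be integers. An \emph{$(s,d,q)$-instance} has two sides. Side $j\in[2]$ consists of a set $Y_j$ of $s^2$ \emph{selectors} and a set $X_j$ of $dq$ \emph{values}, partitioned into $d$ \emph{blocks} of size $q$. The instance also lists \emph{conflicts} $(\edge bx,\edge c{x'})$, where $b\in Y_1$, $x\in X_1$, $c\in Y_2$, and $x'\in X_2$.

A \emph{selection} is an edge set consisting of exactly one edge from each selector to each block of its side. A \emph{solution} is a selection that does not contain both edges of any conflict. It is \emph{balanced} if every value lies on exactly $s^2/q$ of its edges.
\end{definition}

\begin{lemma}\label{lem-source}
Let $\varphi$ be a 3-CNF formula of size at most $N\le ds^2\lfloor\log_3q\rfloor$. In time polynomial in $s+d+q$, one can construct an $(s,d,q)$-instance that has a solution if and only if $\varphi$ is satisfiable. If $q=3$, $3\mid s$, and $3N\le ds^2$, one can also ensure that it has a balanced solution whenever it has a solution.
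\end{lemma}

\begin{proof}
A \emph{slot} is a selector together with a block of its side. Let $t=\lfloor\log_3q\rfloor$. Distribute the variables over the slots of side~1 and the clauses over the slots of side~2, with at most $t$ in each slot. For a slot of side~1, map its block onto the at most $2^t$ assignments to its variables. For a slot of side~2, map its block onto the at most $3^t$ ways of picking one literal from each of its clauses. Two edges conflict if the assignment encoded by the first falsifies a literal picked by the second. A solution thus describes an assignment together with a true literal in every clause, and every such description arises from a solution.

For the last statement, use the slots of only $s^2/3$ selectors on each side. These selectors choose each value at most $s^2/3$ times. The other selectors occur in no conflict, so their edges can be chosen to bring each value to exactly $s^2/3$.
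\end{proof}

\noindent\textbf{Outline of the Reductions.}
Each reduction defines a graph $G_F$ by adding a selection $F$ to a fixed graph. The profile must be written down without knowing $F$, although an unknown edge can affect every later step of a search. We therefore arrange that fixed edges decide all but a few comparisons in each ordering, and the remaining comparisons test one constraint. A set $W$ of \emph{probes}, which have at most three neighbors each in $G_F$, guards against unintended edges. If a support uses such an edge to pass a test, then a large set of probes must form a clique.
\medskip

\noindent\textbf{Global Notations and Assumptions.}
Throughout this section, $I$ is an $(s,d,q)$-instance, $X=X_1\cup X_2$, and $Y=Y_1\cup Y_2$. The number of probes is a parameter, fixed in Section~\ref{sec-bounds}. Every profile below has $O(n^4)$ orderings and is computable in time polynomial in its number $n$ of candidates.

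\subsection{BFS, DFS, and Their Lexicographic Refinements}\label{sec-split}
We call BFS and LexBFS the \emph{breadth-first} cases, and DFS and LexDFS the \emph{depth-first} cases. Starting from the graph $(X\cup Y,F)$, we obtain $G_F$ as follows.
\begin{enumerate}[(1)]
\item For $j\in[2]$, identify $Y_j$ with $\mathbb Z_s^2$ and add the set $T_j=\{j\}\times[3]\times\mathbb Z_s$ of \emph{tags}. Join $y=(\alpha,\beta)\in Y_j$ to the tags in
\[T(y)=\{(j,1,\alpha),\ (j,2,\beta),\ (j,3,\alpha+\beta)\}.\]
Let $T=T_1\cup T_2$. Two distinct selectors share at most one tag.
\item Add two \emph{hubs} $p_1,p_2$, and make $K=T\cup X\cup\{p_1,p_2\}$ a clique.
\item For $j\in[2]$, add a set $W_j$ of at least two pendants of $p_j$. Let $W=W_1\cup W_2$.
\item For LexBFS and LexDFS only, add a vertex $r$ with neighborhood $X$. For BFS and DFS, all mentions of $r$ below are to be ignored.
\item For BFS only, delete the edges inside $X$.
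\end{enumerate}
The set $R=Y\cup W\cup\{r\}$ is independent. Put $\Lambda(y)=T(y)\cup X_j$ for $y\in Y_j$, and $\Lambda(r)=X$. The \emph{core edges} are all pairs in $K$ in the depth-first cases, and all pairs in $K$ not contained in $X$ in the breadth-first cases.

A \emph{priority} is an ordering $\pi$ of $K$. For $u,v\in R$, we say that $u$ \emph{beats} $v$ if the first vertex of $\pi$ adjacent in $G_F$ to exactly one of them is adjacent to $u$. Sort $R$ by this relation, with winners first. Ties occur only within a set $W_j$ and are broken by a fixed order. The ordering $\sigma_F(\pi)$ consists of $\pi$ in the breadth-first cases, or the reverse of $\pi$ in the depth-first cases, followed by the sorted set $R$.

The profile $\Pi$ has six groups. Except in Group~(ii), we specify a priority $\pi$ and add $\sigma_F(\pi)$. Dots stand for the remaining vertices of $K$.
\begin{enumerate}[(i)]
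\item Start from $(T,X,p_1,p_2)$. In the breadth-first cases, for all distinct $u,v\in K\setminus X$, move $(u,v)$ to the front. In the depth-first cases, for all distinct $u,v\in K$, move $(v,u)$ to the end. Either way, $\sigma_F(\pi)$ begins with $(u,v)$.
\item For $j\in[2]$, $w\in W_j$, and $v\in(W_j\setminus\{w\})\cup\{p_{3-j}\}$, take the ordering of Group~(i) that begins with $(p_j,p_{3-j})$. Move $w$ forward, and also $v$ if it is a probe, so that the ordering begins with $(w,p_j,v)$ in the breadth-first cases and with $(p_j,w,v)$ in the depth-first cases.
\item For $u\in Y\cup\{r\}$ and $j\in[2]$, take
$(T\setminus\Lambda(u),\ X\setminus\Lambda(u),\ p_{3-j},\ p_j,\ \Lambda(u))$.
\item For $y\in Y_j$ and every set $B$ that is a block of $X_j$ or a one-element subset of $T(y)$, take
$(T\setminus T(y),\ B,\ p_1,\ \dots)$.
\item For each conflict $(\edge bx,\edge c{x'})$, where $B$ is the block of $x$, take
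\[\bigl(T\setminus(T(b)\cup T(c)),\ B\setminus\{x\},\ x',\ T(b),\ T(c),\ \dots\bigr).\]
\item For LexBFS and LexDFS only, for $y\in Y_j$ and distinct $x,x'$ in one block of $X_j$, take
$(T\setminus T(y),\ x,\ x',\ T(y),\ \dots)$.
\end{enumerate}
In Group~(v), $F$ is any selection that does not contain both edges of the conflict at hand. In the other groups, $F$ is any selection. The next claim shows that $\Pi$ is well defined and can be computed without solving $I$.

\begin{claim}\label{claim-fixed}
The orderings do not depend on the choice of $F$. In Group~(iii), $u$ is last and all selectors other than $u$ precede the probes. In Group~(iv), $y$ precedes the probes. In Group~(v), $b$ precedes $c$. In Group~(vi), $r$ precedes $y$.
\end{claim}

\begin{proof}
The neighborhoods of $r$ and of the probes do not depend on $F$. Call a selector \emph{settled} if two of its tags precede all values in $\pi$. No other vertex of $R$ is adjacent to both of these tags, so every comparison involving a settled selector is decided before the first value. It remains to compare the unsettled selectors with one another, with $r$, and with the probes.

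In Group~(i), a selector is unsettled only if two of its tags were moved to the end. There is at most one such selector, and its third tag makes it beat $r$ and the probes. This also covers Group~(ii).

In Group~(iii), all selectors other than $u$ are settled and have a tag before both hubs. Every vertex of $R\setminus\{u\}$ has a neighbor outside $\Lambda(u)$ and therefore beats $u$.

In Groups~(iv) and~(vi), only $y$ can be unsettled. It has a neighbor before both hubs, so it beats the probes. In Group~(iv), $y$ beats $r$ if $B$ consists of a tag. If $B$ is a block, then $r$ beats $y$, because $r$ is adjacent to all of $B$ and $y$ is not. The same argument, with $\{x,x'\}$ in place of $B$, shows that $r$ beats $y$ in Group~(vi).

In Group~(v), only $b$ and $c$ can be unsettled. Both beat the probes. Both lose to $r$, since $r$ is adjacent to all of $(B\setminus\{x\})\cup\{x'\}$ and they are not. If $\edge bx\notin F$, then $b$ beats $c$ through its neighbor in $B\setminus\{x\}$. Otherwise $\edge c{x'}\notin F$, and $b$ beats $c$ through $T(b)$.
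\end{proof}

\begin{lemma}\label{lem-split}
Let $\cS$ be BFS, DFS, LexBFS, or LexDFS. If $F$ is a solution of $I$, then $G_F$ is an $\cS$-support of $\Pi$. Conversely, every $\cS$-support $H$ of $\Pi$ contains the core edges and all edges between $p_j$ and $W_j$ for $j\in[2]$, and it satisfies at least one of the following.
\begin{enumerate}[(a)]
\item For some $j\in[2]$, the set $W_j\cup\{p_{3-j}\}$ is a clique.
\item Every selector is adjacent to its three tags and to at least one value in each block of its side. If this value is always unique, then $I$ has a solution.
\end{enumerate}
For LexBFS and LexDFS, if \textup{(a)} fails, then $I$ has a solution.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Let $F$ be a solution. By Claim~\ref{claim-fixed}, we may assume that all orderings were built from this $F$. Consider $G_F$ before Step~(5). Each $\sigma_F(\pi)$ first visits the clique $K$. Since $R$ is independent, its labels no longer change afterward, and it is listed by decreasing label. Hence $\sigma_F(\pi)$ is a LexBFS-ordering in the breadth-first cases and a LexDFS-ordering in the depth-first cases. In Group~(ii), once $p_j$ and $w$ are visited, all unvisited neighbors of $p_j$ are tied, and the moved probes occur in no label. These orderings are therefore valid too.

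For BFS, the first vertex of $K$ in each ordering lies outside $X$ and is adjacent to all values. Step~(5) thus never changes the earliest vertex of a label, and the orderings remain BFS-orderings.

$(\Leftarrow)$ Let $H$ be an $\cS$-support. The first two positions in Groups~(i) and~(ii) give all required edges, except those between a vertex $u\in K\setminus X$ and $X$ in the breadth-first cases. For these, take an ordering of Group~(i) that begins with $u$ and a tag. Some hub other than $u$ comes after all values and is adjacent to $u$. By~(B), all values are adjacent to $u$.

Suppose that some $w\in W_j$ has a neighbor other than $p_j$. In the ordering of Group~(ii) for $w$ and $v$, this neighbor is $v$ or comes after $v$. By~(B) or~(D) with $a=w$, the vertex $v$ is adjacent to $w$. This holds for every $v\in(W_j\setminus\{w\})\cup\{p_{3-j}\}$. Every vertex of $W_j$ now has a second neighbor, and repeating the argument gives~(a).

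From now on, assume that (a) fails. Then every probe is a pendant of its hub in $H$.

\begin{claim}\label{claim-clean}
For every $u\in Y\cup\{r\}$, we have $N_H(u)\cap K\subseteq\Lambda(u)$. In the depth-first cases, $R$ is independent in $H$.
\end{claim}

\begin{proof}
Suppose that $u$ is adjacent to $a\in K\setminus\Lambda(u)$. Choose $j$ with $p_j\ne a$ and a probe $w\in W_j$. In the ordering of Group~(iii) for $u$ and $j$, the probe $w$ lies between $a$ and $u$. The hub $p_j$ comes after $a$ in the breadth-first cases and before $a$ in the depth-first cases. So (B) or (D) gives $w$ a neighbor other than $p_j$, a contradiction.

In the depth-first cases, suppose that $u$ is adjacent to a selector $y\ne u$. In an ordering of Group~(iii) for $u$, every probe lies between $y$ and $u$. By~(D), every probe has a neighbor in $R$, again a contradiction.
\end{proof}

Combining Claim~\ref{claim-clean} with (B) or (D) gives the following property of the orderings $\sigma_F(\pi)$ in $\Pi$.
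\begin{itemize}
\item[$(\star)$] If a selector $y$ precedes $v\in R$, and $v$ is adjacent in $H$ to $a\in K$, then $y$ is adjacent in $H$ to a vertex of $\Lambda(y)$ that is not later than $a$ in $\pi$.
\end{itemize}
In Group~(iv), apply $(\star)$ with $v\in W_1$ and $a=p_1$. It shows that $y$ has a neighbor in $B$, which is the first assertion of~(b). In Group~(v), it shows that if $c$ is adjacent to $x'$, then $b$ has a neighbor in $B\setminus\{x\}$. Consequently, if the neighbor in each block is unique, the edges of $H$ between $Y$ and $X$ form a solution. This proves~(b).

Finally, let $\cS$ be LexBFS or LexDFS, and suppose that $y$ is adjacent to two values $x,x'$ of one block. Consider the corresponding priority in Group~(vi). In $H$, the vertex $y$ is adjacent to $x$, $x'$, and all of $T(y)$, whereas $r$ is adjacent to no tag. The first vertex of the priority that distinguishes them is therefore adjacent to $y$. Thus $y$ has a larger label than $r$ when $r$ is visited; for LexDFS, this uses that $R$ is independent in $H$. This contradiction proves uniqueness, so $I$ has a solution.
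\end{proof}

\subsection{Maximal Neighborhood Search}
MNS cannot compare the neighborhoods of two selectors once all values have been visited. We therefore visit only the values involved in a test before making the comparison. Starting from $(X\cup Y,F)$, we define a new graph $G_F$.
\begin{enumerate}[(1)]
\item Add a vertex $o$ adjacent to all selectors, and make $K=X\cup\{o\}$ a clique.
\item For each $x\in K$, add a vertex $x^*$ adjacent to $x$. Let $K^*$ be the set of these vertices.
\item For $j\in[2]$, add a vertex $r_j$ adjacent to all of $X_j$.
\item Add a set $W$ of at least two probes, and a vertex $g$ adjacent to all of
\[L=\{r_1,r_2\}\cup Y\cup K^*\cup W.\]
\end{enumerate}
The set $L$ is independent. We list it as $(r_1,r_2,Y,K^*,W)$, which is an order of nonincreasing degree for every $F$. For distinct $b,c\in Y\cup\{r_1,r_2\}$ and $Z\subseteq K$, let
\[\tau(b,c,Z)=(g,\ L\setminus\{b,c\},\ Z,\ b,\ K\setminus Z,\ c).\]
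The profile $\Pi$ consists of the following groups.
\begin{enumerate}[(i)]
\item $(g,u,v,L\setminus\{u,v\},K)$ for all distinct $u,v\in L$.
\item $(g,w,L\setminus\{w,w'\},K,w')$ for all distinct $w,w'\in W$.
\item $(x,x',K\setminus\{x,x'\},r_1,g,L\setminus\{r_1\})$ for all distinct $x,x'\in K$.
\item $(r_j,x,X_j\setminus\{x\},g,K\setminus X_j,L\setminus\{r_j\})$ for $j\in[2]$ and $x\in X_j$.
\item For $j\in[2]$ and $y\in Y_j$, three kinds of orderings:
\begin{itemize}
\item $\tau(r_j,y,X_{3-j})$;
\item $\tau(y,r_{3-j},B\cup X_{3-j})$, where $B$ is a block of $X_j$ or $B=\{o\}$;
\item $\tau(r_j,y,\{x,x',o\})$, where $x\ne x'$ lie in one block of $X_j$.
\end{itemize}
\item $\tau(b,c,(B\setminus\{x\})\cup\{x'\})$ for each conflict $(\edge bx,\edge c{x'})$, where $B$ is the block of~$x$.
\end{enumerate}

\begin{lemma}\label{lem-mns}
If $F$ is a solution of $I$, then $G_F$ is an MNS-support of $\Pi$. If $I$ has no solution, then the complete graph is the only MNS-support of $\Pi$.
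\end{lemma}

\begin{proof}
$(\Rightarrow)$ Consider first the orderings that start at $g$. Until a vertex of $K$ is visited, all unvisited vertices of $L$ have the label $\{g\}$, which is maximal. Once $g$ and $K^*$ are visited, any $x\in K$ may be chosen, since only its label contains $x^*$. This verifies Groups~(i) and~(ii). It also shows that $\tau(b,c,Z)$ is valid if and only if
\begin{equation}\label{eq-test}
N(b)\cap Z\ \text{ is not a proper subset of }\ N(c)\cap Z.
\end{equation}
For the three kinds in Group~(v), this holds because, respectively, both sets are empty, $y$ has a neighbor in $B$ while $r_{3-j}$ has none, and $y$ misses one of $x,x'$. In Group~(vi), either $b$ has a neighbor in $B\setminus\{x\}$, which is not adjacent to $c$, or both sets are empty because $F$ is a solution.

The orderings of Groups~(iii) and~(iv) start with a clique. In Group~(iii), $r_1$ then has the largest count. In both groups, $g$ is visited when it is the only unvisited neighbor of the visited vertex $r_1$ or $r_j$, so its label is maximal. In Group~(iv), the unvisited vertices of $K$ always have equal labels. These labels contain $X_j$, and no unvisited vertex of $L$ is adjacent to all of $X_j$. Finally, the rest of $L$ is visited by nonincreasing count.

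$(\Leftarrow)$ Let $H$ be an MNS-support that is not complete. The first two positions of the orderings show that $g$ is adjacent to all of $L$, that $K$ is a clique, and that $r_j$ is adjacent to all of $X_j$.

If some $u\in L$ has a neighbor in $L$, then Group~(i) and Observation~\ref{obs-full} show that $u$ is adjacent to all other vertices of $L$. Repeating the argument makes $L$ a clique. Then Group~(ii) and Lemma~\ref{lem-collapse} make $H$ complete. Hence $L$ is independent in $H$.

Suppose that $r_j$ has a neighbor in $K\setminus X_j$. This neighbor is adjacent to all predecessors of $g$ in Group~(iv), so $g$ is adjacent to all of $X_j$. Thus $g$ and $r_j$ have a common neighbor in $K$. By Group~(i), $r_j$ then has a neighbor in $L$, a contradiction. Therefore $N_H(r_j)\cap K=X_j$.

When $b$ is visited in $\tau(b,c,Z)$, the labels of $b$ and $c$ consist of $g$ and their neighbors in $Z$. So \eqref{eq-test} holds in $H$. For $y\in Y_j$, the first kind of ordering in Group~(v) shows that $y$ has no neighbor in $X_{3-j}$. The second then shows that $y$ is adjacent to $o$ and to a value in each block of $X_j$. The third shows that this value is unique. The edges between $Y$ and $X$ thus form a selection. If it contained both edges of a conflict, the two sets in \eqref{eq-test} would be $\emptyset$ and $\{x'\}$ in Group~(vi). Hence it is a solution.
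\end{proof}

\subsection{Maximum Cardinality Search}
For MCS, visiting a selector raises the counts of unknown values by one. We absorb this uncertainty with cliques that give the values distinct counts. We use the tags of Section~\ref{sec-split}, but only those with second coordinate $1$ or $2$. Thus $\abs{T_j}=2s$ and $\abs{T(y)}=2$, and distinct selectors still share at most one tag. Let $\ell=d+4$. Starting from $(X\cup Y,F)$, we define $G_F$ as follows.
\begin{enumerate}[(1)]
\item Add the tags and a vertex $o$, and join each selector $y$ to $T(y)\cup\{o\}$.
\item Add a set $W$ of at least two probes, and let $C=X\cup T\cup\{o\}\cup W$. Add a triangle $A$, with all edges between $A$ and $C$.
\item Add a clique $Q$ of $\ell$ vertices, with all edges between $Q$ and $A$. Choose distinct $g_1,g_2\in Q$, and join $g_j$ to all of $Y_j$.
\item For $i\in[q]$, let $X^i=\{x^i_1,\dots,x^i_{2d}\}$ consist of the $i$th value of each of the $2d$ blocks. Add an ordered clique $D_i$ of $\ell+2d$ vertices, with all edges between $D_i$ and $Q$. Join $x^i_h$ to the first $\ell+2d-h$ vertices of $D_i$.
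\end{enumerate}
The sets $C$ and $Y$ are independent, and each selector has degree $\ell$. Note that if all unvisited vertices of a clique have the largest count, then MCS may visit them consecutively.

\begin{claim}\label{claim-complete}
Let $Z\subseteq C$ contain at most two values of each $X^i$. Consider a partial MCS-ordering of $G_F$ such that either
\begin{itemize}
\item its vertex set is $A\cup Z$, and all selectors have count at most three; or
\item its vertex set is $A\cup Z\cup\{y,g_j\}$ with $y\in Y_j$, and all unvisited selectors have count at most four.
\end{itemize}
It extends to an MCS-ordering that ends with the unvisited probes, in any prescribed order. The extension can be computed in polynomial time without knowing $F$.
\end{claim}

\begin{proof}
The unvisited vertices of $Q$ have count three in the first case and four in the second, and no vertex has a larger count. We visit them first. Let $z_i=\abs{Z\cap X^i}\le2$, and process the indices $i$ by nonincreasing $z_i$. For each $i$, visit $D_i$ in its order and then the unvisited values $x^i_h$ by increasing $h$.

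While $i$ is processed, every unvisited vertex outside $D_i\cup X^i$ has count at most $\ell+z_i$. Indeed, the counts are at most $\ell+z_{i'}$ in a later clique $D_{i'}$, at most $\ell$ in $Y$, and at most four in $C\setminus X^i$.

When the $t$th vertex of $D_i$ is due, its count is at least $\ell+t-1$, while the values of $X^i$ have count at most $4+t-1$. Its count is also at least $\ell+z_i$, because either $t\le\ell$ and it is adjacent to all of $X^i$, or $t-1\ge2$. No later vertex of $D_i$ has a larger count, as each value is adjacent to an initial segment of $D_i$. So this choice is valid.

After $D_i$, the count of an unvisited $x^i_h$ is $3+\ell+2d-h$, plus one if it is adjacent to a visited selector. These counts exceed $\ell+2$ and are nonincreasing in $h$ for every $F$. So these choices are valid too.

Now all values are visited, and each unvisited selector has exactly $d$ neighbors among them. The remaining counts do not depend on $F$, so we can continue by running MCS. Probes have count three. As long as some vertex outside $W$ is unvisited, one such vertex has count at least three: a vertex of $T\cup\{o\}$ if one remains, and a selector otherwise. The probes can therefore be left to the end.
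\end{proof}

The profile $\Pi$ is obtained by extending the following prefixes as in Claim~\ref{claim-complete}.
\begin{enumerate}[(i)]
\item $(a,u,A\setminus\{a,u\})$ for $a\in A$ and $u\in(A\cup C)\setminus\{a\}$.
\item $(t,y,g_j,A)$ for $y\in Y_j$ and $t\in T(y)\cup\{o\}$.
\item $(A,w)$ and $(A,w')$ for two fixed probes $w\ne w'$. We extend the first so that $w'$ is last, and obtain the second ordering by exchanging $w$ and $w'$.
\item $(A,Z,w)$ for every $w\in W\setminus Z$ and every set $Z$ of one of three kinds:
\begin{itemize}
\item $\{u\}$, where $u\in C$;
\item $T(y)\cup\{o,v\}$, where $y\in Y_j$ and $v\in X_{3-j}\cup T_{3-j}$;
\item $T(y)\cup\{x,x'\}$, where $y\in Y_j$ and $x\ne x'$ lie in one block of $X_j$.
\end{itemize}
\item $(A,T(y),B,y,g_j)$ for $y\in Y_j$ and each block $B$ of $X_j$.
\item $(A,T(b),T(c),B\setminus\{x\},x',o,b,g_1)$ for each conflict $(\edge bx,\edge c{x'})$, where $B$ is the block of $x$.
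\end{enumerate}

\begin{lemma}\label{lem-mcs}
If $F$ is a solution of $I$, then $G_F$ is an MCS-support of $\Pi$. If $I$ has no solution, then the complete graph is the only MCS-support of $\Pi$.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ We check that each prefix is a partial MCS-ordering to which Claim~\ref{claim-complete} applies. Every prefix contains at most two values of each $X^i$.

The prefixes of Group~(i) are cliques and leave each selector with count at most one. In Group~(ii), $t$ and $y$ have no common neighbor. So $g_j$ may follow with count one, after which the vertices of $A$ have the largest count, namely two. The unvisited selectors end with count at most two.

Call $Z\subseteq C$ \emph{light} if it contains at most two values of each $X^i$ and at most three neighbors of each selector. If $Z$ is light, then $A$ followed by $Z$ in any order is a partial MCS-ordering: each vertex of $Z$ has count three, and no count exceeds three. Since a selector has at most one neighbor in each block, the subsets of $C$ visited in Groups~(iii)--(v) are light. This verifies Groups~(iii) and~(iv), where we also use that exchanging two probes is an automorphism. In Group~(v), $y$ follows with count three and $g_j$ with count four, and both counts are largest. All unvisited selectors then have count at most four.

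In Group~(vi), the vertices between $A$ and $o$ form a light set, so $o$ may follow. At that point, $b$ has count three if $\edge bx\in F$ and four otherwise. The count of $c$ is four if $\edge c{x'}\in F$ and three otherwise. Any other selector is adjacent to $o$, at most one visited tag, and at most one visited value. Thus all other counts are at most three. Since $F$ is a solution, $b$ has the largest count. Next, $g_1$ has the largest count, namely four. As $g_1$ is not adjacent to $c$, all unvisited selectors end with count at most four.

$(\Leftarrow)$ Let $H$ be an MCS-support that is not complete. By Groups~(i) and~(ii), $A$ is a triangle, all edges between $A$ and $C$ are present, and each selector $y$ is adjacent to all of $T(y)\cup\{o\}$.

If some $u\in C$ has a neighbor in $C$, then the prefixes $(A,u,w)$ and Observation~\ref{obs-full} show that $u$ is adjacent to all of $W\setminus\{u\}$. Every probe then has a neighbor in $C$, so the same argument makes $W$ a clique. Group~(iii) and Lemma~\ref{lem-collapse} now make $H$ complete. Hence $C$ is independent in $H$.

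It follows that $w$ has count exactly three when it is visited in Group~(iv). Every selector therefore has at most three neighbors in $A\cup Z$. For $y\in Y_j$, the second kind of set $Z$ shows that $y$ has no neighbor in $A\cup X_{3-j}\cup T_{3-j}$. The third shows that $y$ has at most one neighbor in each block. In Group~(v), $y$ is visited while the probes have count three, so it has a neighbor in $B$. The edges between $Y$ and $X$ thus form a selection. If it contained both edges of a conflict, then in Group~(vi) the selector $b$ would be visited with count three while $c$ has count four. Hence the selection is a solution.
\end{proof}

\section{Tight Bounds on the Running Time}\label{sec-bounds}
\subsection{Bounded Edge Count}
We first choose the parameters of the three constructions to fit a given edge budget.

\begin{lemma}\label{lem-fit}
There are constants $\delta>0$ and $n_0$ with the following property. Let $\cS$ be a refined paradigm, and let $n\ge n_0$ and $f$ be integers with $4n\le f\le n^2/20$. Given a 3-CNF formula $\varphi$ of size at most $\delta f\log(n^2/f)$, one can compute in time polynomial in $n$ a profile $\Pi$ on $n$ candidates and an integer $k\le f$ such that:
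\begin{enumerate}[(1)]
\item $\varphi$ is satisfiable if and only if $\Pi$ has an $\cS$-support with at most $k$ edges;
\item if $\varphi$ is unsatisfiable and $\cS$ is LexBFS, LexDFS, MCS, or MNS, then every $\cS$-support of $\Pi$ has more than $n^2/20$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
There is an absolute constant $\gamma$ such that, in all three constructions, $G_F$ has at most $\gamma(s^2+dq)$ vertices outside $W$ and at most $3\abs W+\gamma(d^2q^2+ds^2)$ edges. For a small rational constant $\varepsilon\in(0,1)$, put
\[s=\lfloor\varepsilon\sqrt n\rfloor,\qquad d=\lceil\varepsilon f/n\rceil,\qquad q=\max\{3,\lfloor\varepsilon n/\sqrt f\rfloor\}.\]
Since $n\le f\le n^2$, for large $n$ we have
\[dq\le\Bigl(\frac{\varepsilon f}{n}+1\Bigr)\Bigl(3+\frac{\varepsilon n}{\sqrt f}\Bigr)\le6\varepsilon\sqrt f
\qquad\text{and}\qquad
\frac{\varepsilon^3f}{4}\le ds^2\le2\varepsilon^2f.\]
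Fix $\varepsilon$ so small that $\gamma(s^2+dq)\le n/6$ and $\gamma(d^2q^2+ds^2)\le f/4$. As $\lfloor\log_3q\rfloor\ge\max\{1,\log_3(\varepsilon n/\sqrt f)-1\}$, there is a rational constant $\delta>0$ with
\[ds^2\lfloor\log_3q\rfloor\ge\delta f\log(n^2/f).\]
Lemma~\ref{lem-source} therefore turns $\varphi$ into an $(s,d,q)$-instance $I$. Apply the construction for $\cS$, with enough probes to reach exactly $n$ candidates. In Section~\ref{sec-split}, divide them as evenly as possible, so that $\abs{W_1},\abs{W_2}\ge n/3$. Let $k$ be the number of edges of $G_F$, which is the same for every selection $F$. Then $k\le3n+f/4\le f$.

If $\varphi$ is satisfiable, then $G_F$ is a support for any solution $F$. Suppose that $\varphi$ is unsatisfiable. A clique on at least $n/3$ vertices has more than $n^2/20$ edges when $n>30$. So Lemmas~\ref{lem-split}, \ref{lem-mns}, and~\ref{lem-mcs} give~(2), and hence also~(1) for those four paradigms.

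For BFS and DFS, a support with at most $k$ edges cannot satisfy Lemma~\ref{lem-split}(a), so it satisfies~(b). The core edges, the probe edges, and $d+3$ edges at each selector already total $k$. Each selector thus has exactly one neighbor in each block of its side. Then $I$ has a solution, a contradiction.
\end{proof}

Call an integer function $f$ \emph{admissible} if it is computable in time polynomial in $n$ and satisfies $4n\le f(n)\le n^2/20$ and $f(n+1)\le2f(n)$ for all large $n$.

\begin{theorem}\label{thm-edge}
Let $\cS$ be a refined paradigm and let $f$ be admissible. Unless ETH fails, \prob{Edge-Bounded-$\cS$-SP} restricted to $k\le f(n)$ cannot be solved in time
\[O^*\bigl(2^{o(f(n)\log(n^2/f(n)))}\bigr).\]
\end{theorem}

\begin{proof}
Let $\lambda(n)=f(n)\log(n^2/f(n))$. The function $x\mapsto x\log(M/x)$ increases for $x\le M/e$. Hence, for large $n$,
\[\lambda(n+1)\le2f(n)\log\frac{(n+1)^2}{2f(n)}\le2\lambda(n).\]
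Increase $n_0$ so that this inequality and the conditions on $f$ hold for all $n\ge n_0$. Given a formula of size at most $N$, take the least $n\ge n_0$ with $\delta\lambda(n)\ge N$. Then $n\le\lambda(n)=O(N)$, and $n\to\infty$ as $N\to\infty$. By Lemma~\ref{lem-fit}, an algorithm with the stated running time would decide the formula in time $2^{o(N)}$, contradicting Lemma~\ref{lem-eth}.
\end{proof}

The choices $f(n)=\lfloor n^2/20\rfloor$ and $f(n)=4n$ give the two ends of the range. Both bounds below are matched by Observation~\ref{obs-brute}, since a support has at least $n-1$ edges.

\begin{corollary}\label{cor-edge}
For every refined paradigm $\cS$, unless ETH fails, \prob{Edge-Bounded-$\cS$-SP} can be solved neither in time $O^*(2^{o(n^2)})$ nor in time $O^*(2^{o(k\log k)})$.
\end{corollary}

\subsection{Bounded Degree}

\begin{theorem}\label{thm-degree}
For every refined paradigm $\cS$, unless ETH fails, \prob{Deg-Bounded-$\cS$-SP} cannot be solved in time $O^*(2^{o(n^2)})$.
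\end{theorem}

\begin{proof}
Given a formula of size at most $N$, let $s$ be the least positive multiple of six with $s^4\ge108N$. Put $d=s^2/36$ and $q=3$. Lemma~\ref{lem-source} gives an equivalent instance $I$ that has a balanced solution if it has any. In each case below, the profile has $n=O(s^2)=O(\sqrt N)$ candidates. By Lemma~\ref{lem-eth}, it suffices to choose $k$ so that a support of maximum degree at most $k$ exists exactly when $I$ has a solution.

\emph{MCS and MNS.} Use two probes and let $k=n-2$. No vertex of $G_F$ is adjacent to all others, so Lemmas~\ref{lem-mns} and~\ref{lem-mcs} give the equivalence.

\emph{LexBFS and LexDFS.} Let $\abs{W_1}=\abs{W_2}=m=s^2+1$ and $k=\abs K-1+m$. Then $G_F$ has maximum degree $k$. In a support satisfying Lemma~\ref{lem-split}(a), a hub has degree at least $\abs K-1+2m>k$. The equivalence follows from the last statement of that lemma.

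\emph{BFS and DFS.} Let $\mu$ be the number of core edges at a value. Thus $\mu=\abs K-\abs X$ for BFS and $\mu=\abs K-1$ for DFS. Put
\[k=\mu+s^2/3\qquad\text{and}\qquad\abs{W_1}=\abs{W_2}=m=k-(\abs K-1).\]
Since $\abs X=s^2/6$, we have $m\ge s^2/6\ge s$. If $F$ is a balanced solution, then values and hubs have degree $k$ in $G_F$. Tags have degree $\abs K-1+s\le k$, and the other vertices have degree at most $d+3\le k$.

Conversely, a support of maximum degree at most $k$ cannot satisfy Lemma~\ref{lem-split}(a), as before. So it satisfies~(b). Each value is adjacent to at most $s^2/3$ selectors, and hence each block has at most $s^2$ edges to selectors. All $s^2$ selectors of its side have a neighbor in it, so each has exactly one. Therefore $I$ has a solution.
\end{proof}

\subsection{Generic Search}
GS never compares two labels, so the tests of Section~\ref{sec-red} are unavailable. We instead lay out the formula so that each constraint concerns the neighborhood of one vertex.

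\begin{theorem}\label{thm-gs}
Unless ETH fails, neither \prob{Edge-Bounded-GS-SP} nor \prob{Deg-Bounded-GS-SP} can be solved in time $O^*(2^{o(n^2)})$.
\end{theorem}

\begin{proof}
Let $\varphi$ have size at most $N$, with every variable occurring at most four times. Put $h=\lceil\sqrt N\rceil$ and $m=8h$. Divide the variables into $h$ groups of at most $h$ members, and do the same with the clauses. Form a bipartite multigraph on the $2h$ groups with one edge for each occurrence of a variable in a clause. Its maximum degree is at most $4h$, so the greedy algorithm properly colors its edges with $m$ colors.

Take an $m\times m$ array of Boolean cells $z_{i,c}$, and give each group its own row. An occurrence of color $c$ owns the two cells of column $c$ in the rows of its two groups. Distinct occurrences own distinct cells. We impose three conditions. The two cells of an occurrence are equal. In the row of a variable group, the cells belonging to the same variable are equal. Each clause is satisfied when its variables are read from its cells in the row of its group. These conditions form a CNF formula $\psi$ that is satisfiable exactly when $\varphi$ is, and each clause of $\psi$ lies in one row or one column.

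The $n=4m$ candidates form two sides, $\{u_i^0,u_i^1:i\in[m]\}$ and $\{v_c^0,v_c^1:c\in[m]\}$. For every two candidates on one side, add an ordering that lists them first, then the rest of their side, and then the other side. For a candidate $x$ and a nonempty subset $Z$ of the opposite side, to \emph{demand} $(x,Z)$ is to add an ordering that begins with $(Z,x)$. We demand:
\begin{enumerate}[(i)]
\item $(u_i^\alpha,\{v_c^0,v_c^1\})$ and $(v_c^\alpha,\{u_i^0,u_i^1\})$ for all $i,c\in[m]$ and $\alpha\in\{0,1\}$;
\item $(u_i^0,Z)$ for each clause in row $i$, where $Z$ contains $v_c^\alpha$ for each of its literals $z_{i,c}=\alpha$;
\item $(v_c^0,Z)$ for each clause in column $c$, where $Z$ contains $u_i^\alpha$ for each of its literals $z_{i,c}=\alpha$.
\end{enumerate}
The degree bound is $3m-1$, and the edge bound is $2m(3m-1)$.

$(\Rightarrow)$ Given an assignment satisfying $\psi$, make both sides cliques, and join $u_i^\alpha$ to $v_c^\beta$ when $\alpha+\beta\equiv z_{i,c}\pmod2$. This graph is $(3m-1)$-regular, and $x$ has a neighbor in $Z$ for every demand $(x,Z)$. Every vertex has a neighbor on the opposite side, and once both sides have been entered, every unvisited vertex has a visited neighbor. The graph is therefore a GS-support meeting both bounds.

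$(\Leftarrow)$ In a GS-support, both sides are cliques and $x$ has a neighbor in $Z$ for every demand $(x,Z)$. By~(i), every degree is at least $3m-1$, so either bound forces equality everywhere. The edges between $\{u_i^0,u_i^1\}$ and $\{v_c^0,v_c^1\}$ then form a perfect matching, which determines $z_{i,c}$ by the rule above. By~(ii) and~(iii), this assignment satisfies $\psi$.

Since $n=O(\sqrt N)$, the theorem follows from Lemma~\ref{lem-eth}.
\end{proof}

\subsection{Approximation}
Statement~(2) of Lemma~\ref{lem-fit} gives a lower bound matching Observation~\ref{obs-brute}(3).

\begin{theorem}\label{thm-approx}
Let $\cS$ be LexBFS, LexDFS, MCS, or MNS. Let $\rho$ be a nondecreasing rational-valued function, computable in time polynomial in $n$, with $1\le\rho(n)\le n/80$ for all large $n$. Unless ETH fails, a $\rho(n)$-approximation cannot be computed in time
\[O^*\bigl(2^{o((n^2/\rho(n))\log(2\rho(n)))}\bigr).\]
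\end{theorem}

\begin{proof}
The function $f(n)=\lfloor n^2/(20\rho(n))\rfloor$ is admissible, and
\[f(n)\log(n^2/f(n))=\Theta\bigl((n^2/\rho(n))\log(2\rho(n))\bigr).\]
Given a formula of size at most $N$, choose $n$ as in the proof of Theorem~\ref{thm-edge} and apply Lemma~\ref{lem-fit}. If the formula is satisfiable, a $\rho(n)$-approximation has at most $\rho(n)f(n)\le n^2/20$ edges. Otherwise it has more than $n^2/20$ edges. An algorithm with the stated running time would thus decide satisfiability in time $2^{o(N)}$.
\end{proof}

For unbounded $\rho$, the theorem does not extend to the other three paradigms. We show this with the bundling technique that Cygan, Kowalik, and Wykurz~\cite{CKW} used for set cover.

\begin{theorem}\label{thm-bundle}
For GS, BFS, and DFS, and for every $\rho\ge1$, a $\rho$-approximation can be computed in time $O^*(2^{n^2/\rho})$.
\end{theorem}

\begin{proof}
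Given a set $E_0$ of vertex pairs, we can find in polynomial time a support with all edges in $E_0$, if one exists. For GS, it suffices to test $(V,E_0)$, as adding edges preserves GS-orderings. For BFS or DFS, start with $E_0$ and repeatedly delete an edge $\edge ac$ that violates (B) or (D), respectively, in some ordering. The violation persists in every subgraph containing that edge. By induction, no support inside $E_0$ contains a deleted edge. If such a support exists, the final graph contains it and is therefore connected. By Lemma~\ref{lem-four}, the final graph is then a support.

Partition the vertex pairs into at most $n^2/\rho+1$ bundles of size at most $\lfloor\rho\rfloor$. Run the procedure on every union of bundles, and return the smallest support found. An optimal support with $k$ edges lies in a union of at most $k$ bundles, so the output has at most $\rho k$ edges.
\end{proof}

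\section{Concluding Remarks}
Under ETH, the optimal exponent for both support problems is $\Theta(n^2)$ for all seven paradigms. For the refined paradigms, exhaustive search is also optimal at every admissible edge budget. For four of them, it gives the optimal trade-off between time and approximation up to the ratio $n/80$. Two related questions are not settled by our constructions. The first arises because the degree bound in Theorem~\ref{thm-degree} is linear in $n$.

\begin{openquestion}
Is exhaustive search optimal for \prob{Deg-Bounded-$\cS$-SP} when $k=o(n)$?
\end{openquestion}

The second arises because our reductions for GS, BFS, and DFS use the exact budget to enforce unique choices, and so give no useful approximation gap.

\begin{openquestion}
For GS, BFS, or DFS, and for a ratio $\rho\ge2$ with $\rho=o(n)$, can the exponent $n^2/\rho$ in Theorem~\ref{thm-bundle} be improved by more than a constant factor?
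\end{openquestion}

\end{document}
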